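# Federated Averaging with Side Information Converges from a Random Start in a Near-Optimal Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Client embeddings allow a single shared model to make personalized predictions. Collins et al. studied this mechanism for completing a rank-$r$ ratings matrix with $d$ items and $k$-dimensional embeddings. They showed that warm-started Federated Averaging (FedAvg) reaches error $\epsilon$ in $O(dk^{3/2}r\log(1/\epsilon))$ rounds, on a regularity event whose probability was not bounded. We prove an unconditional guarantee. For isotropic embeddings and bounded incoherence and condition number, randomly initialized FedAvg with $\tau$ local steps, $C$ clients per round and a server step size converges linearly with high probability, in
$$\tilde O\Big(\Big(1+\frac kC+\frac{(d+k)r}{C\tau}\Big)\log\frac1\epsilon\Big)$$
rounds. A lower bound for all algorithms matches this up to logarithmic factors. For constant $C$ and embeddings of equal norm, plain averaging suffices. For non-isotropic embeddings, we bound the probability of regularity from a warm start and reduce the round count to $O((k+dk/\tau)\log(1/\epsilon))$.

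## 1 Introduction

In personalized federated learning, a device often stores an embedding of its user along with a few labeled examples. The PerFedSI framework of Collins et al. [1] feeds this side information to a shared model and trains the model with FedAvg [2]. Its main theorem concerns matrix completion and gives linear convergence in $O(dk^{3/2}r\log(1/\epsilon))$ rounds.

That theorem leaves three gaps. First, it bounds the loss multiplied by the indicator that all iterates stay bounded and incoherent, and this event is not shown to occur. Second, it starts near a solution. Third, its round count does not decrease with the number of local steps. Other guarantees for matrix completion with side information concern centralized algorithms; see Appendix A.

This paper closes these gaps. Our contributions are:

- **Convergence from a random start.** With isotropic side information, FedAvg converges linearly with high probability. It needs no spectral initialization, projection, regularizer or rebalancing.
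- **Near-optimal communication and sample complexity.** We determine the dependence of the round count on the dimensions, rank, incoherence, local steps and clients per round, up to logarithms.
- **A stronger guarantee in the original setting.** Under the assumption of [1] on the embeddings, we bound the probability that a warm-started run stays regular. We also save a factor of order $r\sqrt k\min(\tau,d)$ in rounds, with the same dependence on the condition number.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\sigma_r(\cdot)$ for the $r$-th singular value, and $(P;Q)$ for vertical stacking. For a random vector, $\|x\|_{L^2}^2=\mathbb E\|x\|^2$. The symbol $\tilde O$ hides polynomials in the condition number and in logarithms of the problem parameters and the inverse failure probability.

## 2 Federated Matrix Completion with Side Information

Client $m\in[M]$ holds an embedding $z_m\in\mathbb R^k$, and its ratings of $d$ items form the vector $M_*z_m$. The unknown matrix has rank $r$ and compact SVD $M_*=X\Lambda Y^\top$. Its extreme nonzero singular values are $\sigma_{1,*}$ and $\sigma_{r,*}$, and $\kappa=\sigma_{1,*}/\sigma_{r,*}$. The model is $F=(U;V)\in\mathbb R^{(d+k)\times r}$. With $E=M_*-UV^\top$ and $\Sigma=\frac1M\sum_m z_mz_m^\top$, the global loss is
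$$\mathcal L(F)=\frac1{2M}\sum_{m=1}^M\|Ez_m\|^2=\tfrac12\operatorname{tr}(E\Sigma E^\top).$$

**Algorithm.** In round $t$, the server sends $F_t$ to $C$ independent, uniformly drawn clients. Each makes a *visit* of $\tau$ steps. In one step, a client with embedding $z$ draws a fresh uniform item $i$, computes $g_i=e_i^\top Ez$ at its current model, and updates
$$(U;V)\leftarrow(U;V)+\eta g_i\,(e_iz^\top V;\ ze_i^\top U).\tag{1}$$
The server receives models $F_t^{(1)},\dots,F_t^{(C)}$ and sets
$$F_{t+1}=F_t+\frac\theta C\sum_{j=1}^C\big(F_t^{(j)}-F_t\big).$$
Here $\theta\ge1$ is the usual server step size [3]. Plain averaging, $\theta=1$, is exactly the algorithm of [1]. We write $\mathcal L_t=\mathcal L(F_t)$.

## 3 Theoretical Analysis

We keep the assumption of [1] on the embeddings.

**Assumption 3.1.** For some $c_z,\mu_z\ge1$, we have $c_z^{-1}I\preceq\Sigma\preceq c_zI$ and $\max_m\|z_m\|^2\le\mu_zk$.

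**Definition 3.2 (Incoherence).** Let $\mu\in[1,d/r]$ and $\nu\in[1,\mu_zk/r]$ satisfy $\max_i\|X^\top e_i\|^2\le\mu r/d$ and $\max_m\|Y^\top z_m\|^2\le\nu r$. Set $\omega=\max_m\big|\|z_m\|^2-k\big|$ and
$$R=\mu_zk+\frac{(\nu d+\mu\mu_zk)\,r}{\tau},\qquad R_\omega=\omega\sqrt{\frac{\mu_zk}{\nu r}}.$$

The largest values of $\mu$ and $\nu$ are always admissible, so this definition places no restriction on $M_*$.

**Theorem 3.3 (Informal).** *Suppose $\Sigma$ is the identity or sufficiently close to it. From a small Gaussian initialization and with constant step sizes, FedAvg reaches $\mathcal L_T\le\epsilon\sigma_{1,*}^2$ with high probability after*
$$T=\tilde O\big((1+R/C)\log(1/\epsilon)\big)$$
*rounds. With $\theta=1$, it does so after $\tilde O((R+R_\omega)\log(1/\epsilon))$ rounds. Every algorithm needs $\Omega(1+R/C)$ rounds in the worst case to reach a certain inverse-polynomial error.*

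The formal statements are Theorems B.1 and C.1. Theorem B.2 treats general $\Sigma$ from a warm start. The table compares the results for constant $C,\kappa,\mu,\nu,\mu_z$, omitting logarithms.

| Result | $\Sigma$ | Start | Regularity of iterates | Rounds |
|---|---|---|---|---|
| [1, Theorem 3.3] | general | warm | assumed | $dk^{3/2}r$ |
| Theorem B.2 | general | warm | proved | $k+dk/\tau$ |
| Theorem B.1 | near $I$ | random | proved | $k+(d+k)r/\tau$ |
| Theorem C.1 (lower bound) | $I$ | – | – | $k+(d+k)r/\tau$ |

**Benefit of side information and local steps.** In the regime of the table, take $\tau=\lceil(d+k)r/k\rceil$. FedAvg then uses $\tilde O(k\log(1/\epsilon))$ rounds and $\tilde O((d+k)r\log(1/\epsilon))$ ratings in total. The round count depends only logarithmically on the numbers of items and clients. The sample count is nearly the number of parameters.

**Remark 3.4 (Plain averaging).** We have $R_\omega\le R$ whenever $\omega\le\sqrt{\mu_zk\,\nu r}$. In that case $\theta=1$ is near-optimal for constant $C$. This includes isotropic embeddings of equal norm, for which $\omega=0$. Gaussian embeddings have $\omega=\tilde O(\sqrt k)$ with high probability, which gives the same conclusion.

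**Remark 3.5 (Whitening).** Any embeddings satisfying Assumption 3.1 become isotropic under $z\mapsto\Sigma^{-1/2}z$. This step needs the aggregate $\Sigma$ but no ratings. It preserves $\mu$, increases $\mu_z$ and $\kappa$ by a factor of at most $c_z$, and lets $\nu$ be the usual row-space coherence of the ratings matrix.

**Conclusion.** FedAvg keeps its own iterates regular and uses side information at nearly the best possible rate. Some limitations remain. The powers of $\kappa$ and of the logarithms in Theorem B.1 are large, and its initialization is exponentially small in $\kappa$. As in [1], ratings are noiseless and freshly sampled. We do not know whether a random start succeeds without isotropy, or whether $R_\omega$ is necessary when $\theta=1$.

## A Related Work

**Inductive matrix completion.** Centralized guarantees exist for alternating minimization [4], convex programs [5, 6] and spectrally initialized gradient methods [7, 8]. Orthonormal features, the counterpart of $\Sigma=I$, are standard there. Chen [6] obtains a sample size linear in the rank by convex programming. The recent nonconvex guarantee of Yang and Ma [8] reuses samples and tolerates noise. It is quadratic in the rank and requires a projection and a balancing penalty. To our knowledge, [1] is the only earlier analysis of FedAvg for this problem.

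**Federated and online matrix completion.** Without side information, AltGDmin [9] uses all nodes in each round, a spectral start and a sample size quadratic in the rank. For online SGD, Jin et al. [10] use a spectral start costing $\tilde O((d+M)r^2)$ entries and rebalance rectangular factors at every step.

Our model contains online SGD: take $k=M$, $z_m=\sqrt M e_m$ and $C=\tau=\theta=1$, and scale both factors by $M^{1/4}$. For bounded incoherence, Theorem B.1 then gives $\tilde O((d+M)r\log(1/\epsilon))$ entries with no warm start or rebalancing, at the price of larger powers of $\kappa$ and logarithms. Purpose-built centralized methods [11, 12] have much sharper factors of both kinds.

**Proof techniques.** The division into alignment, growth and local convergence comes from matrix sensing [13, 14]. Wind [15] analyzes GD and SGD for sensing as a perturbed gradient flow, and Lemma B.5 below takes a similar view. Approximate conservation of $U^\top U-V^\top V$ is used in [14, 16, 17]. Exploiting the independence of a random matrix product from its starting point is familiar from Oja's algorithm [18, 19]. The local supermartingale argument follows [1, 10]. The new ingredients are the client-drift estimates of Lemma B.3 and their use with adapted test matrices, which controls incoherence without losing a factor of $r$.

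## B Inductive Matrix Completion with FedAvg

### B.1 Further Background

In the proofs we rescale so that $\sigma_{1,*}=1$. We put $\sigma=1/\kappa$, $n=d+k$, and
$$h=\eta\tau/d,\qquad a^2=\mu r/d,\qquad b^2=\nu r,\qquad\zeta^2=\mu_zk,\qquad\xi=\max(1/a,\zeta/b).$$
Then $a\le1\le b\le\zeta$ and
$$hR=h\zeta^2+\eta(b^2+a^2\zeta^2).$$
Constants in $\lesssim$ and $O(\cdot)$ depend only on $c_z$ and on the norm bound $c_1$ below. They are absolute in the proof of Theorem B.1. The small constant $c$ is chosen last.

**Dilation.** Let $\mathcal H(E)=\begin{pmatrix}0&E\\E^\top&0\end{pmatrix}$ and $J=\operatorname{diag}(I_d,-I_k)$. The matrices $W=(X;Y)/\sqrt2$ and $\tilde W=JW$ have orthonormal columns, and $W^\top\tilde W=0$. Step (1) is left multiplication by $I+\eta g_i\mathcal H(e_iz^\top)$. Moreover,
$$\mathcal H(E)=W\Lambda W^\top-\tilde W\Lambda\tilde W^\top-\tfrac12FF^\top+\tfrac12JFF^\top J,\qquad J\mathcal H(E)=-\mathcal H(E)J.\tag{2}$$

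**A norm that measures incoherence.** For $\Psi=(P;Q)$ with $d+k$ rows, define
$$\|\Psi\|_\diamond=\max\Big\{\|\Psi\|,\ \max_i\frac{\|e_i^\top(I-XX^\top)P\|}a,\ \max_m\frac{\|z_m^\top(I-YY^\top)Q\|}b\Big\}.$$
Let $\mathcal U$ be the unit ball of $\mathbb R^d$ together with the vectors $e_i/a$. Let $\mathcal V$ be the unit ball of $\mathbb R^k$ together with the vectors $z_m/b$. The following facts are immediate.

- $\|\Psi\|_\diamond$ is within a factor 2 of $\max\{\sup_{u\in\mathcal U}\|u^\top P\|,\ \sup_{v\in\mathcal V}\|v^\top Q\|\}$.
- $\|\Psi\|_\diamond\le\xi\|\Psi\|$, $\ \|\Psi A\|_\diamond\le\|\Psi\|_\diamond\|A\|$, and $\|J\Psi\|_\diamond=\|\Psi\|_\diamond$.
- $\|\Psi\|_\diamond=\|\Psi\|$ if the columns of $\Psi$ lie in the span of $W$ and $\tilde W$.
- Left multiplication by $I-\gamma\tilde W\Lambda\tilde W^\top$ does not increase $\|\cdot\|_\diamond$ for $0\le\gamma\le1$.

**Probabilistic tools.** For adapted increments $x_s$ with conditional means $\bar x_s$, Doob's inequality gives
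$$\mathbb E\max_{t\le\tau}\Big\|\sum_{s<t}x_s\Big\|_F^2\le2\tau^2\max_s\mathbb E\|\bar x_s\|_F^2+8\tau\max_s\mathbb E\|x_s\|_F^2.\tag{3}$$
Applying Cauchy–Schwarz to each column gives, for random vectors,
$$\|\mathbb E\,xy^\top\|_F^2\le\|\mathbb E\,xx^\top\|\ \mathbb E\|y\|^2.\tag{4}$$
Ville's inequality says that a nonnegative supermartingale with initial mean $y$ ever exceeds $x$ with probability at most $y/x$.

Finally, consider $d_1\times d_2$ martingale differences $x_s$ with $\|x_s\|\le L$. Suppose that both predictable variations, $\sum_s\mathbb E_sx_sx_s^\top$ and $\sum_s\mathbb E_sx_s^\top x_s$, have norm at most $v$. The matrix Freedman inequality [20] says that the partial sums ever reach norm $x$ with probability at most $(d_1+d_2)\exp\big(-\frac{x^2/2}{v+Lx/3}\big)$.

Call $\Psi$, the rows $e_i^\top P/a$ and the rows $z_m^\top Q/b$ the *components* of $\Psi$. Suppose a martingale $\Psi_s$ starts at zero, has at most $2n$ columns, and all its components obey the bounds $L$ and $v$. For $e^\ell\ge\max(3n,1+d+M)$, a union bound gives
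$$\sup_s\|\Psi_s\|_\diamond\lesssim\sqrt{v\ell}+L\ell\quad\text{with probability at least }1-e^{-20\ell}.\tag{5}$$

### B.2 Proof Sketch

Local steps and averaging both act by left multiplication, so a block of rounds maps $F$ to $BF$ for a random matrix $B$. On any matrix fixed before the block, $B$ acts like $I+\gamma\mathcal H(E)$, with relative error $O(\gamma^2)$ in the $\diamond$-norm. While $F$ is tiny, this is a power method, and it aligns the columns of $F$ with $W$. The singular values then grow to their targets, and near-conservation of $F^\top JF=U^\top U-V^\top V$ preserves the alignment. Once the loss is polynomially small, all remaining movement is too small to destroy regularity.

### B.3 Formal Theorem Statements and Proofs

**Theorem B.1 (Random start).** *There are absolute constants $c,c',c_2>0$ with the following property. Let Assumption 3.1 hold, let $\delta\in(0,1)$, and put*
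$$h=\frac{\eta\tau\sigma_{1,*}}d,\qquad\ell=\log\Big(e+\frac{dMC\tau}{h\delta}\Big),\qquad\rho=c\,\kappa^{-15}\ell^{-7}.$$
*Suppose that*
$$\|\Sigma-I\|\le\rho\sqrt{\frac{\nu r}{\mu_zk}},\qquad h(R+R_\omega)\le\rho,\qquad\theta h(1+R/C)\le\rho.\tag{6}$$
*Let $F_0$ have independent $N(0,\alpha^2\sigma_{1,*})$ entries, where $e^{-400\kappa\ell}\le\alpha\le e^{-200\kappa\ell}$. Then, with probability at least $1-\delta$,*
$$\mathcal L_t\le\sigma_{1,*}^2\Big(1-\frac{c'\theta h}\kappa\Big)^{t-t_*}\quad\text{for all }t\ge t_*:=\frac{c_2\kappa^2\ell}{\theta h}.$$

To obtain Theorem 3.3, choose $h$ with $h(1+R+R_\omega)=\rho$, which is possible by continuity. Then $\ell=O(\log(2dMC\tau\kappa\mu_z/\delta))$. Both $\theta=1$ and $\theta=(1+R+R_\omega)/(1+R/C)$ are allowed. The second choice gives
$$T=O\big(\kappa^{16}\ell^7(1+R/C)(\kappa\ell+\log(1/\epsilon))\big),$$
and the first gives the same bound with $R+R_\omega$ in place of $1+R/C$. No parameter of the algorithm depends on $\epsilon$.

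**Theorem B.2 (Warm start).** *Let Assumption 3.1 hold. Suppose $\|F_0\|\le c_1\sqrt{\sigma_{1,*}}$ and $\sigma_r(U_0),\sigma_r(V_0)\ge\sqrt{\sigma_{r,*}}/c_1$ for some $c_1\ge1$. There are $c,c',c_2>0$, depending only on $c_1$ and $c_z$, such that the following holds. If $\theta=1$ and*
$$\eta\le\frac{c}{\kappa\sigma_{1,*}\mu_zk(1+\tau/d)},$$
*then some event $\mathcal G$ of probability at least $1-c_2C\mathcal L_0/\sigma_{r,*}^2$ satisfies*
$$\mathbb E[\mathcal L_t1_{\mathcal G}]\le(1-c'\eta\tau\sigma_{r,*}/d)^t\mathcal L_0\quad\text{for all }t.$$

This gives $O(\kappa^2\mu_zk(1+d/\tau)\log(1/\epsilon))$ rounds. Under the conditions of [1], namely constant $C$ and $\mathcal L_0\le c_0\sigma_{r,*}^2$, the event has probability $1-O(c_0)$. Lower bounds on the singular values of the factors are also used in [1, Lemma C.5].

We begin with a single visit. Fix $\Psi=(P;Q)$ with at most $2n$ columns, whose first $r$ columns are the model $F$. Fix $\Delta\in(0,1]$. A *$\Delta$-stopped visit* draws a client with embedding $z$ and runs
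$$\Psi_{s+1}=\Psi_s+\eta\,\bar g_{s,i_s}\mathcal H(e_{i_s}z^\top)\Psi_s,\qquad\Psi_0=\Psi,\qquad D_s=\Psi_s-\Psi.$$
Here $g_s=(M_*-U_sV_s^\top)z$. We set $\bar g_s=g_s$ if $\|D_s\|_\diamond\le\Delta$, and $\bar g_s=0$ otherwise. The visit *stops* if $\|D_\tau\|_\diamond>\Delta$. Let $\pi$ be the largest conditional probability of stopping, given the client.

**Lemma B.3 (Variance and client drift).** *Suppose $\|\Psi\|_\diamond\lesssim1$ and $hR$ is at most a small constant.*

*(a) We have $\|D_s\|_\diamond\le\Delta+O(hR)$ and $\pi\lesssim(\xi hR/\Delta)^2$. There is a constant $c_3$ such that $\pi\le e^{-20\ell}$ whenever $\Delta\ge c_3hR\ell$, with $\ell$ as in (5).*

*(b) For $u\in\mathcal U$, $v\in\mathcal V$ and unit $x$, both $\mathbb E\|(u;v)^\top D_s\|^2$ and $\mathbb E\|D_sx\|^2$ are $O(h^2R)$.*

*(c) If $\Psi=F$, then*
$$\mathbb E\max_s\|D_s\|_F^2\lesssim h^2R\,\mathcal L(F),\qquad\|\mathbb ED_\tau+h\nabla\mathcal L(F)\|_F\lesssim h(hR+\sqrt\pi)\sqrt{\mathcal L(F)}.$$

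*(d) Under (6), $\|\mathbb ED_\tau-h\mathcal H(E)\Psi\|_\diamond\lesssim h(\rho+\zeta\sqrt\pi)$.*

*Proof.* Write $q_s=V_s^\top z$, $w_s=Q_s^\top z$ and $D_s=(D_s^P;D_s^Q)$. Whenever $\|\Psi_s\|_\diamond\lesssim1$,
$$\|q_s\|,\|w_s\|,\|g_s\|\lesssim b,\qquad\|P_s^\top e_i\|\lesssim a,\qquad|g_{s,i}|\lesssim ab.\tag{7}$$
The increment and its mean over $i=i_s$ are
$$\eta\bar g_{s,i}\,(e_iw_s^\top;\ ze_i^\top P_s)\qquad\text{and}\qquad\frac h\tau\,(\bar g_sw_s^\top;\ z\bar g_s^\top P_s).\tag{8}$$
We also use the identity
$$g_s-g_0=-(U_s-U)q_s-U(q_s-q_0).\tag{9}$$

*(a)* The increment has $\diamond$-norm $\lesssim\eta ab(b/a+a\zeta^2/b)\le hR$. This proves the first claim, so (7) holds throughout the visit. The means in (8) have total $\diamond$-norm $O(h\zeta^2)$. Given the client, the predictable variations of the three kinds of components are at most constant multiples of
$$h\eta b^2(b^2+a^2\zeta^2),\qquad h\eta b^4,\qquad h\eta a^2\zeta^4.$$
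Each is at most $(hR)^2$, so (5) proves the last claim. Next, (3) gives
$$\mathbb E\max_s\|D_s\|_F^2\lesssim\big(h^2\zeta^2+h\eta(b^2+a^2\zeta^2)\big)\max_s\mathbb E\|\bar g_s\|^2=h^2R\max_s\mathbb E\|\bar g_s\|^2.\tag{10}$$
This also holds conditionally on the client, and the right side is $\lesssim h^2Rb^2\le(hR)^2$. Markov's inequality proves the middle claim.

*(b)* Define
$$\beta^2=\max_s\sup_{u\in\mathcal U}\mathbb E(u^\top\bar g_s)^2,\qquad y=\max_s\sup_{\|x\|=1}\mathbb E\|D_sx\|^2.$$
Note that $\mathbb E\bar g_{s,i}^2\le a^2\beta^2$, $\|u\|\le1/a$ and $\mathbb E(v^\top z)^2\lesssim\zeta^2/b^2$. By (3), (7) and (8),
$$\mathbb E\|u^\top D_s^P\|^2\lesssim(h^2+h\eta)b^2\beta^2\le h^2R\beta^2,\qquad\mathbb E\|v^\top D_s^Q\|^2\lesssim(h^2+h\eta a^2)\zeta^2\le h^2R.$$
Splitting $\Psi_s=\Psi+D_s$ gives
$$\mathbb E(w_s^\top x)^2\lesssim1+\zeta^2y,\qquad\mathbb E(\bar g_s^\top P_sx)^2\lesssim\beta^2+b^2y,\qquad\mathbb E\sum_i\bar g_{s,i}^2(P_sx)_i^2\lesssim a^2(\beta^2+b^2y).$$
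Hence (3) yields $y\lesssim h^2R(1+\beta^2+\zeta^2y)$. Since $h^2R\zeta^2\le(hR)^2$ is small, $y\lesssim h^2R(1+\beta^2)$. By (9) and $\|U^\top u\|\lesssim1$,
$$\mathbb E\big(u^\top(g_s-g_0)\big)^2\lesssim b^2h^2R\beta^2+\zeta^2y\lesssim(hR)^2(1+\beta^2).\tag{11}$$
Also $\mathbb E(u^\top g_0)^2\le c_z\|E^\top u\|^2\lesssim1$. Therefore $\beta\lesssim1$, which proves (b).

*(c)* By (9), $\|g_s-g_0\|\lesssim\zeta\|D_s\|_F$. With (10), this gives $\|g_s-g_0\|_{L^2}\lesssim hR\max_{s'}\|\bar g_{s'}\|_{L^2}$. Since $\|g_0\|_{L^2}^2=2\mathcal L$, we get $\max_s\|\bar g_s\|_{L^2}\lesssim\sqrt{\mathcal L}$, and (10) gives the first claim. Because $g_0$ depends only on the client, we also get
$$\|\bar g_s-g_0\|_{L^2}\lesssim(hR+\sqrt\pi)\sqrt{\mathcal L}.$$

By (8), $\mathbb ED_\tau/h$ is the average over $s<\tau$ of $\mathbb E(\bar g_sw_s^\top;z\bar g_s^\top P_s)$. The term $s=0$ is $\mathcal H(E\Sigma)\Psi$, which equals $-\nabla\mathcal L$ when $\Psi=F$. The two blocks of the $s$-th term differ from it by
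$$\mathbb E(\bar g_s-g_0)w_0^\top+\mathbb E\bar g_sz^\top D_s^Q\qquad\text{and}\qquad\mathbb Ez(\bar g_s-g_0)^\top P+\mathbb Ez\bar g_s^\top D_s^P.\tag{12}$$
The second-moment matrices of $w_0$, $\bar g_s$ and $z$ have norm $O(1)$. So (4) bounds each of the four terms in Frobenius norm by a constant times $\|\bar g_s-g_0\|_{L^2}+\zeta(\mathbb E\|D_s\|_F^2)^{1/2}$. This proves (c).

*(d)* By (6), $\|\mathcal H(E(\Sigma-I))\Psi\|_\diamond\lesssim\|\Sigma-I\|\zeta/b\le\rho$. It remains to bound (12), tested on the left against $u\in\mathcal U$ or $v\in\mathcal V$ and on the right against a unit vector.

By Cauchy–Schwarz, (11) and (b), the first block contributes $O(hR+b\sqrt\pi)$. The last term of the second block contributes $\lesssim(\zeta/b)\cdot b\cdot h\sqrt R\le hR$.

For the remaining term, put $\chi_s=\mathbb E[(v^\top z)\bar g_s]$. We must bound $\|\chi_s-\chi_0\|$. We have $\|\chi_0\|=\|E\Sigma v\|\le\|Ev\|+O(\rho)\lesssim1$. By (9), (b) and Cauchy–Schwarz,
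$$\|\chi_s-\chi_0\|\lesssim hR+\zeta\sqrt\pi+\big\|\mathbb E[(v^\top z)(q_s-q_0)]\big\|.$$
The last expectation equals $\frac h\tau\sum_{j<s}\mathbb E[(v^\top z)\|z\|^2U_j^\top\bar g_j]$. Its $j$-th summand is
$$kU^\top\chi_j+\mathbb E\big[(v^\top z)(\|z\|^2-k)U^\top\bar g_j\big]+\mathbb E\big[(v^\top z)\|z\|^2(U_j-U)^\top\bar g_j\big].$$
Testing against unit vectors bounds these three terms by constants times $k\|\chi_j\|$, $\omega\zeta/b=R_\omega$ and $\zeta^2hR\le R$, respectively. Thus
$$\max_s\|\chi_s-\chi_0\|\lesssim h(R+R_\omega)+\zeta\sqrt\pi+hk\max_s\|\chi_s\|.$$
Since $hk\le\rho$ and $\|\chi_0\|\lesssim1$, the left side is $O(\rho+\zeta\sqrt\pi)$. ∎

Next we treat the local phase. Let
$$\mathcal R(c_1)=\big\{F:\ \|F\|_\diamond\le c_1,\ \ \sigma_r(U),\sigma_r(V)\ge\sqrt\sigma/c_1\big\}.$$
Call $F$ *good* if $F\in\mathcal R(2c_1)$ and $\|E\|\le\sigma/(2c_z^2)$. Let $\mathcal G_t$ be the event that $F_0,\dots,F_t$ are good and no visit before round $t$ moves more than 1 in $\diamond$-norm.

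**Lemma B.4 (Local convergence).** *Let $F_0\in\mathcal R(c_1)$. Suppose that $hR$, $\theta h(1+R/C)$, and the value of $\pi$ for every 1-stopped visit from a good point are at most a small constant times $\sigma$. Then, with $\lambda=1-c'\theta h\sigma$, the process $\lambda^{-t}\mathcal L_t1_{\mathcal G_t}$ is a supermartingale, and*
$$\Pr\Big(\bigcap_t\mathcal G_t\Big)\ge1-O(C\xi^2\mathcal L_0/\sigma^2).$$

*Proof.* We first show that good points satisfy
$$\|\nabla\mathcal L\|_F^2\gtrsim\sigma\mathcal L.\tag{13}$$
Let $\mathcal P_U,\mathcal P_V$ be the projections onto the column spaces, and put $E_\perp=(I-\mathcal P_U)E(I-\mathcal P_V)$. Since $M_*=M_*M_*^+M_*$, we have $E_\perp=(I-\mathcal P_U)EM_*^+E(I-\mathcal P_V)$. Hence $\|E_\perp\|_F\le\|E\|_F/(2c_z^2)$. The remainder $E\mathcal P_V+\mathcal P_UE(I-\mathcal P_V)$ has the form $U'V^\top+UV'^\top$ with $\|(U';V')\|_F\le2c_1\|E\|_F/\sqrt\sigma$. Therefore
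$$\frac{\|E\|_F^2}{c_z}\le\langle E\Sigma,E\rangle\le\frac{2c_1}{\sqrt\sigma}\|\nabla\mathcal L\|_F\|E\|_F+\frac{\|E\|_F^2}{2c_z},$$
which gives (13).

Now run FedAvg with 1-stopped visits. This run agrees with the true one until a visit stops. Let $\vartheta$ be the first round whose iterate is not good. Write $\nabla_t=\nabla\mathcal L(F_t)$ and $\Xi_t=F_{t+1}-F_t$. For $t<\vartheta$, Lemma B.3(c), independence of the visits and (13) give
$$\|\mathbb E_t\Xi_t+\theta h\nabla_t\|_F\le\tfrac14\theta h\|\nabla_t\|_F,\qquad\mathbb E_t\|\Xi_t-\mathbb E_t\Xi_t\|_F^2\lesssim\frac{\theta hR}{C\sigma}\,\theta h\|\nabla_t\|_F^2.\tag{14}$$

The Hessian of $\mathcal L$ is bounded on the convex set $\|F\|\le2c_1$. So, for a large constant $L$, the quantity $\mathcal L_t+\langle\nabla_t,\Xi_t\rangle+L\|\Xi_t\|_F^2$ bounds $\mathcal L_{t+1}$ whenever $\|F_{t+1}\|\le2c_1$. It is always nonnegative, because $\|\nabla_t\|_F^2\le4L\mathcal L_t$. By (14), its conditional mean is at most $\mathcal L_t-\frac12\theta h\|\nabla_t\|_F^2$. Setting $y_t=\mathcal L_t1\{t\le\vartheta,\ \|F_t\|\le2c_1\}$ and using (13), we get
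$$\mathbb E_ty_{t+1}\le\big(\lambda y_t-\tfrac14\theta h\|\nabla_t\|_F^2\big)1\{t<\vartheta\}.$$
Multiplying by $1_{\mathcal G_t}$ proves the supermartingale claim. Telescoping gives
$$\mathbb E\sum_{t<\vartheta}\lambda^{-t}\theta h\|\nabla_t\|_F^2\le4\mathcal L_0.$$

By Cauchy–Schwarz, $\mathbb E(\sum_{t<\vartheta}\theta h\|\nabla_t\|_F)^2\lesssim\mathcal L_0/\sigma$. With (14) and Doob's inequality, this gives $\mathbb E\sup_{t\le\vartheta}\|F_t-F_0\|_F^2\lesssim\mathcal L_0/\sigma$. By the inequalities of Markov and Ville, except with probability $O(\xi^2\mathcal L_0/\sigma^2)$,
$$\sup_{t\le\vartheta}\|F_t-F_0\|_F\le\frac{\sqrt\sigma}{2c_1\xi}\qquad\text{and}\qquad\sup_ty_t\le\frac{\sigma^2}{8c_z^5}.$$
If $\vartheta$ were finite, these bounds would make $F_\vartheta$ good. So they force $\vartheta=\infty$.

Finally, a visit stops only if $\|D_\tau\|_F>1/\xi$. By Lemma B.3(c), this happens before round $\vartheta$ with probability $\lesssim C\xi^2h^2R\sum_t\mathbb Ey_t\lesssim C\xi^2\mathcal L_0$. ∎

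*Proof of Theorem B.2.* Take $\mu=d/r$ and $\nu=\mu_zk/r$. Then $\xi=1$, the $\diamond$-norm is the spectral norm, and $hR=\eta\mu_zk(2+\tau/d)\le2c\sigma$. Also $h(1+R/C)\le2hR$, and $\pi\lesssim(hR)^2$ by Lemma B.3(a). Apply Lemma B.4 with $\mathcal G=\bigcap_t\mathcal G_t$. ∎

From now on we assume the hypotheses of Theorem B.1, so we may take $c_z=2$. Fix an integer multiple $\gamma$ of $\theta h$ with
$$(\rho\ell)^{1/3}\le\gamma\le2(\rho\ell)^{1/3}=2c^{1/3}\kappa^{-5}\ell^{-2}.$$
A *block* consists of $\gamma/(\theta h)$ consecutive rounds. It maps $F$ to $BF$, where $B$ is obtained by composing and averaging the matrices of the local steps.

By (6), $e^\ell$ exceeds each of $3n$, $1+d+M$, $d\zeta^2$, $\xi$, $\kappa^2\ell/c$ and $C\tau/h$. For small $c$, there are thus at most $e^{2\ell}$ local steps before round $t_*$. Each union bound below involves $O(e^{4\ell})$ events of probability at most $e^{-10\ell}$.

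**Lemma B.5 (One block).** *Let $F$ and $\Phi$ be determined before a block, where $\|F\|_\diamond\le3$ and $\Phi$ has at most $n$ columns. With conditional probability at least $1-e^{-10\ell}$,*
$$\|B\Phi-\Phi-\gamma\mathcal H(E)\Phi\|_\diamond\lesssim\gamma^2\|\Phi\|_\diamond,$$
*and all intermediate global and local images of $\Phi$ are within $O(\gamma)\|\Phi\|_\diamond$ of $\Phi$.*

*Proof.* Scale so that $\|\Phi\|_\diamond=1$. Evolve $\Psi^{(0)}=[F\ \ \Phi]$ with $\Delta$-stopped visits, where $\Delta=c_3hR\ell\le\gamma$. Halt after the first round in which $\|\Psi^{(t)}-\Psi^{(0)}\|_\diamond>1$. By Lemma B.3(a), no visit stops, except with probability $e^{-19\ell}$.

The centered contributions $\frac\theta C(D_\tau-\mathbb ED_\tau)$ of successive visits are martingale differences of $\diamond$-norm $\lesssim\theta hR\ell/C\le\rho\ell$. By Lemma B.3(b), their components have predictable variations
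$$\lesssim\frac{C\gamma}{\theta h}\cdot\frac{\theta^2h^2R}{C^2}\le\gamma\rho.$$
By (5) and Lemma B.3(d), up to and including the halting round,
$$\Big\|\Psi^{(t)}-\Psi^{(0)}-\theta h\sum_{j<t}\mathcal H(E^{(j)})\Psi^{(j)}\Big\|_\diamond\lesssim\sqrt{\gamma\rho\ell}+\rho\ell^2+\gamma\rho\lesssim\gamma^2.$$
By (2), the map $\Psi\mapsto\mathcal H(E)\Psi$ is bounded and Lipschitz on bounded sets in the $\diamond$-norm. Boundedness gives $\|\Psi^{(t)}-\Psi^{(0)}\|_\diamond\lesssim\gamma$, so the process never halts. The Lipschitz property then gives the claim. ∎

We describe the iterates in the coordinates
$$F=\Phi A,\qquad\Phi=W+K,\qquad W^\top K=0,\qquad S=\tfrac12AA^\top,\qquad\Gamma=\Phi^\top J\Phi.$$
They are unique when $A=W^\top F$ is invertible. Note that $\|\Gamma\|\le3\|K\|$ if $\|K\|\le1$.

**Lemma B.6 (Recursions).** *Suppose $F=\Phi A$ with $\|K\|_\diamond^2\le\kappa\gamma$ and $\|S\|\le2$; the case $A=0$ is allowed. On the event of Lemma B.5, we have $B\Phi=(W+K_+)G$ with $W^\top K_+=0$, and*
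$$G=I+\gamma(\Lambda-S)+O(\kappa\gamma^2),\tag{15}$$
$$\|K_+\|_\diamond\le(1-\gamma\sigma)\|K\|_\diamond+O(\gamma^2+\gamma\|S\|\|\Gamma\|),\tag{16}$$
$$\|\Gamma_+\|\le\|G^{-1}\|^2\big(\|\Gamma\|+O(\gamma^2)\big).\tag{17}$$

*Proof.* The hypotheses give $\|F\|_\diamond\le3$. By (2),
$$\mathcal H(E)\Phi=W\Lambda-\tilde W\Lambda\tilde W^\top K-\Phi S(I+K^\top K)+J\Phi S\Gamma.$$
Put $G=W^\top B\Phi$. Then (15) follows from $W^\top\mathcal H(E)\Phi=\Lambda-S-SK^\top K+\tilde W^\top KS\Gamma$. Expanding $G^{-1}$, with errors measured in the $\diamond$-norm,
$$B\Phi G^{-1}=\Phi+\gamma(I-\Phi W^\top)\mathcal H(E)\Phi+O(\gamma^2).$$
The matrix $I-\Phi W^\top$ sends $W$ to $-K$, fixes $\tilde W$ and annihilates $\Phi$. Hence
$$K_+=(I-\gamma\tilde W\Lambda\tilde W^\top)K(I-\gamma\Lambda)+O(\gamma^2+\gamma\|S\|\|\Gamma\|),$$
which gives (16). Since $J$ anticommutes with $\mathcal H(E)$, we have $(B\Phi)^\top J(B\Phi)=\Gamma+O(\gamma^2)$. This gives (17). ∎

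**Lemma B.7 (Alignment).** *With probability $1-O(e^{-2\ell})$, the iterate after $j_0=\lceil20\kappa\ell/\gamma\rceil$ blocks satisfies $\|K\|_\diamond\lesssim\kappa\gamma$ and $e^{-800\kappa\ell}I\preceq S\preceq\Lambda$.*

*Proof. Step 1: a linear process.* Use the same clients and items, but compute all residuals at the model $F=0$. Let $B_j^0$ be the resulting block matrices, and let $\Pi_j=B_{j-1}^0\cdots B_0^0$. These matrices are independent of $F_0$. By induction, Lemma B.6 with $S=0$ gives
$$\Pi_jW=\Phi_jA_j,\qquad W^\top\Phi_j=I,\qquad\|\Phi_j-W\|_\diamond\lesssim\kappa\gamma,\qquad\sigma_r(A_j)\ge e^{j\gamma\sigma/2}.$$

Put $N_j=(I-\Phi_jW^\top)\Pi_j$, so that $W^\top N_j=0$. Since $I-\Phi_{j+1}W^\top$ annihilates $B_j^0\Phi_j$, Lemma B.5 applied to $N_j$ gives
$$N_{j+1}=(I-\Phi_{j+1}W^\top)B_j^0N_j=(I-\gamma\tilde W\Lambda\tilde W^\top)N_j+O(\gamma^2\|N_j\|_\diamond).$$
As $j_0\gamma^2$ is small, $\|N_{j_0}\|_\diamond\le2\|N_0\|_\diamond\le2\xi$.

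Now condition on the samples. The matrix $H=W^\top\Pi_{j_0}$ has $\sigma_r(H)\ge\sigma_r(HW)\ge e^{10\ell}$. Also, $HF_0$ is distributed as $\alpha(HH^\top)^{1/2}Z$ with $Z$ an $r\times r$ standard Gaussian matrix. If $\sigma_r(Z)\le x$, some column of $Z$ lies within $x\sqrt r$ of the span of the others, and this has probability at most $r^{3/2}x$. Take $x=e^{-4\ell}$, and apply Markov's inequality to $\|F_0\|_F^2$. With probability $1-O(e^{-2\ell})$,
$$\sigma_r(HF_0)\ge\alpha e^{6\ell},\qquad\|F_0\|\le\alpha e^{3\ell}.$$

*Step 2: comparison with FedAvg.* We claim that, with probability $1-O(e^{-2\ell})$, every propagator of the linear process between two times in the first $j_0$ blocks has norm at most $\Upsilon:=e^{50\kappa\ell}$.

- Within a visit, apply Lemma B.3(a) with $\Delta=1$ and $\Psi=[0\ \ I/\xi]$, from each starting step. This gives the bound $2\xi$.
- Between rounds, apply Lemma B.5 successively to the current propagator, from each starting round. Each block multiplies its $\diamond$-norm by at most $e^{2\gamma}$. This gives the bound $3\xi e^{40\kappa\ell}$.

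Apart from the aggregation weight $\theta/C$, which we count separately, a general propagator is a product of at most two factors of the first kind and one of the second. This proves the claim.

At a local iterate $F'$, the true step differs from the linear step by at most $\eta\zeta^2\|F'\|^3$. Steps in completed rounds carry weight $\theta/C$, and steps in the current visit carry weight 1. The total weight times $\eta\zeta^2$ is at most $(j_0\gamma+h)d\zeta^2\le\Upsilon$.

Suppose all earlier iterates have norm at most $\Upsilon^2\alpha$. Propagating each discrepancy linearly, the current iterate differs from its linear counterpart by at most $\Upsilon^2(\Upsilon^2\alpha)^3\le\alpha$. Its norm is then at most $\Upsilon e^{3\ell}\alpha+\alpha\le\Upsilon^2\alpha$. By induction, the iterate $F$ after $j_0$ blocks satisfies $\|F-\Pi_{j_0}F_0\|\le\alpha$ and $\|F\|\le\Upsilon^2\alpha$.

*Step 3: conclusion.* The singular values of $A=W^\top F$ lie between $\alpha e^{6\ell}/2$ and $\Upsilon^2\alpha$. This gives the bounds on $S$. Moreover,
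$$FA^{-1}-\Phi_{j_0}=\big[N_{j_0}F_0+(I-\Phi_{j_0}W^\top)(F-\Pi_{j_0}F_0)\big]A^{-1}.$$
The right side has $\diamond$-norm $\lesssim\xi e^{-3\ell}\le\gamma$, which gives the bound on $K$. ∎

Let $T_1=c_4\kappa^2\ell$ with $c_4=\max(801,11/c')$, where $c'$ comes from Lemma B.4 with $c_1=c_z=2$. The quantity $\kappa\gamma T_1^2\le2c_4^2c^{1/3}$ can be made as small as we like.

**Lemma B.8 (Growth).** *Given the conclusion of Lemma B.7, the following holds with probability $1-O(e^{-2\ell})$. Count blocks from the end of alignment, and consider those with index between $T_1/\gamma$ and $3T_1/\gamma$. Throughout these blocks, every global iterate lies in $\mathcal R(2)$ and has $\|E\|\le\sigma/8$, and no visit moves more than 1 in $\diamond$-norm.*

*Proof.* We show by induction that the hypotheses of Lemma B.6 hold up to block $3T_1/\gamma$. While they hold, $A_+=GA$, so (15) gives
$$S_+-\Lambda=(I-\gamma S)(S-\Lambda)(I-\gamma S)+O(\kappa\gamma^2).$$
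The positive part of $\lambda_{\max}(S-\Lambda)$ starts at zero and grows by $O(\kappa\gamma^2)$ per block. Hence $S\preceq\Lambda+O(\kappa\gamma T_1)I$, and in particular $\|S\|\le2$.

By (15) again, $\|G^{-1}\|\le1+O(\kappa\gamma^2T_1)$. Any product of the factors $\|G^{-1}\|^2$ is therefore at most $\exp(O(\kappa\gamma T_1^2))\le2$. Now (17) gives $\|\Gamma\|\lesssim\gamma T_1$, and (16) gives $\|K\|_\diamond\lesssim\kappa\gamma T_1$. Thus $\|K\|_\diamond^2\le\kappa\gamma\cdot O(\kappa\gamma T_1^2)\le\kappa\gamma$, which completes the induction.

Next put $\Omega=S^{-1}-\Lambda^{-1}$. From $S_+^{-1}=G^{-\top}S^{-1}G^{-1}$ and (15),
$$\Omega_+=(I-\gamma\Lambda)\Omega(I-\gamma\Lambda)+O\big(\kappa\gamma^2(\|\Omega\|+\kappa)\big).$$
So $\|\Omega_+\|\le(1-\gamma\sigma)\|\Omega\|+O(\kappa^2\gamma^2)$. Initially $\|\Omega\|\le e^{800\kappa\ell}$. After $T_1/\gamma$ blocks, therefore,
$$\|S-\Lambda\|=\|S\Omega\Lambda\|\lesssim e^{-\kappa\ell}+\kappa^3\gamma\lesssim\kappa^3\gamma.$$

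By (2), at the start of each subsequent block,
$$\|E\|\le2\|\Phi S\Phi^\top-W\Lambda W^\top\|\lesssim\kappa\gamma T_1,$$
which is at most $\sigma/16$ for small $c$. Since $F=(W+K)A$ and $AA^\top=2S$, we also have $\|F\|_\diamond\le3/2$ and $\sigma_r(U),\sigma_r(V)\ge0.9\sqrt\sigma$. Within a block, all iterates move by $O(\gamma)$, by Lemma B.5. The claims follow. ∎

*Proof of Theorem B.1.* The hypotheses of Lemma B.4 on the step sizes and on $\pi$ follow from (6) and Lemma B.3(a). Let $t_1$ be the first round covered by Lemma B.8, and put $t_2=t_1+\lceil T_1/(\theta h)\rceil$. Then $t_2$ is covered too, and $t_2\le t_*$ for a suitable absolute $c_2$.

Let $\mathcal E$ be the event that the conclusions of Lemma B.8 hold from $F_{t_1}$ to $F_{t_2}$. It is determined by the history up to $F_{t_2}$. By Lemmas B.7 and B.8, it has probability $1-O(e^{-2\ell})$. Good points have loss at most $r$, so Lemma B.4, started at $t_1$, gives
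$$\mathbb E[\mathcal L_{t_2}1_{\mathcal E}]\le re^{-c'\sigma T_1}\le e^{-10\ell}.$$

On $\mathcal E$, apply Lemma B.4 again, now started at $t_2$. Its regularity events fail with total probability $\lesssim C\xi^2\kappa^2e^{-10\ell}\le e^{-5\ell}$. By Ville's inequality, its supermartingale ever exceeds 1 with probability at most $e^{-10\ell}$. Otherwise $\mathcal L_t\le\lambda^{t-t_2}$ for all $t\ge t_2$. The total failure probability is $O(e^{-2\ell})$, which is at most $\delta$ for small $c$. ∎

## C Lower Bound

Here the learner knows all embeddings and sees every sampled client, item and rating. It may process them in any way. The loss of its output $\hat M$ is $\mathcal L$ evaluated at $E=M_*-\hat M$.

**Theorem C.1.** *Let $\mu,\nu,\mu_z\ge4$, $\mu r\le d$, $\nu r\le\mu_zk\le M$ and $k\ge r+2$. There are two instances with these parameters, with common embeddings, $\Sigma=I$ and $\sigma_{1,*}=\sigma_{r,*}=1$, such that the following holds. Any learner that uses $T\le R/(24C)$ rounds has, on one of the two instances, loss at least $1/(2\max(d,\mu_zk))$ with probability at least $1/4$.*

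*Proof.* Split the clients into $k$ groups:

- Group 1 has $\lceil M/(\mu_zk)\rceil$ members.
- Groups $2,\dots,r+1$ have $\lceil M/(\nu r)\rceil$ members each.
- The other groups share the remaining clients and have at least $\lceil M/(\mu_zk)\rceil$ members each.

This is possible because $2/\nu+2/\mu_z\le1$. Let $p_j$ be the fraction of clients in group $j$, and give those clients the embedding $e_j/\sqrt{p_j}$. Then $\Sigma=I$ and $\|z_m\|^2\le\mu_zk$.

Let $Y$ have columns $(\sqrt{p_1}e_1+\sqrt{p_2}e_2)/\sqrt{p_1+p_2}$ and $e_3,\dots,e_{r+1}$. Let the columns of $X$ be the normalized indicators of disjoint item sets $I_1,\dots,I_r$, each of size $\lceil d/(\mu r)\rceil$. Put $M_0=XY^\top$. Obtain $M_1$ by negating the first column of $M_0$, and obtain $M_2$ by negating one row $i\in I_1$. All three matrices have $r$ unit singular values and satisfy Definition 3.2. Their distances satisfy
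$$\|M_0-M_1\|_F^2=\frac{4p_1}{p_1+p_2}\ge\frac4{\mu_zk},\qquad\|M_0-M_2\|_F^2=\frac4{|I_1|}\ge\frac4d.$$

A visit distinguishes $M_1$ from $M_0$ only if its client is in group 1 and it draws an item of $I_1$. It distinguishes $M_2$ from $M_0$ only if its client is in group 1 or 2 and it draws item $i$. These events have probabilities at most
$$\frac2{\mu_zk}\min\Big(1,\frac{2\tau}{\mu r}\Big)\qquad\text{and}\qquad\frac{4\tau}{\nu rd}.$$
The smaller bound is at most $12/R$. Let $M_j$ be the corresponding matrix.

Couple the runs on $M_0$ and $M_j$ by using the same samples and internal randomness. If $CT\le R/24$, the observations coincide with probability at least $1/2$, and then so do the outputs. By the triangle inequality, a common output has loss at least
$$\tfrac18\|M_0-M_j\|_F^2\ge\frac1{2\max(d,\mu_zk)}$$
on one of the two instances. The two failure probabilities therefore sum to at least $1/2$. ∎
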